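# Topology Learning of Dynamical Networks with Almost All Nodes Latent

Claude

*Autonomous unpublished manuscript*

*Abstract*— This article studies how to recover the complete topology of a network of bi-directionally coupled linear systems from passive measurements at $m$ of its $n$ nodes. The network is assumed to be stable, with bounded degrees, nodes of a common order, and positive couplings bounded above and below. It is driven by colored noise with a common roll-off order and an independent jump component at every node. We show that higher order spectra reveal which hop neighborhoods of the sensors intersect, and derive a learning algorithm that needs no genericity assumption. On a random regular graph of fixed degree at least three, with memory at most polynomial in $n$, the algorithm recovers all nodes and edges from $n^{\epsilon}$ sensors with polynomial record length and running time. With $O(\log n)$ sensors the cost is quasi-polynomial. For $\log^2 n\le m\le n^{1/4}$, its record length $n^{O(\log n/\log m)}$ is optimal up to the constant in the exponent, as shown by a weakly coupled system with sensor noise. When that system is driven by Gaussian noise of the same spectrum, every method needs a record of length $\exp(\Omega(\sqrt{n\log n}/m))$. Radial networks in this model are recovered whenever their leaves are observed.

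## I. INTRODUCTION

Power grids, thermal networks and multi-agent systems consist of dynamical systems coupled along a graph that is often unknown. Ambient fluctuations carry information about this graph, but sensors are usually available at only a few nodes. It is then natural to ask how few sensors suffice, and how long they must record.

For static random variables, latent trees can be learned efficiently [2]. The same is true of loopy models in which every latent node is close to observed nodes, compared with the length of the shortest cycle [3].

For fully observed linear dynamical networks, power spectra give the exact topology [4]. Talukdar, Deka, Chertkov and Salapaka [1] treat radial networks whose latent nodes are at least four hops from each other and at least three hops from the leaves. They leave the relaxation of these conditions to future work. Later extensions admit cyclostationary inputs [5] or loops [6], but still keep the latent nodes apart. Other results recover the subgraph on the observed nodes [7], special leader-follower structures [8], or individual effects when the graph is given [9]. To our knowledge, no earlier method recovers a whole loopy dynamical network in polynomial time from $n^\epsilon$ sensors for arbitrarily small $\epsilon$.

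This article shows that such recovery is possible when the injections contain jumps, as switching loads do. Under Assumptions 1–3 below, we prove the following.

1. If the sensors satisfy an explicit condition on hop distances, the topology is recovered for every admissible parameter value, with a finite record guarantee (Theorem 4.1).
2. The condition holds for every tree with observed leaves (Theorem 4.2). It also holds for almost every regular graph of fixed degree at least three, with as few as $O(\log n)$ sensors (Theorem 4.3).
3. On random regular graphs with $\log^2n\le m\le n^{1/4}$, the resulting record length has the optimal exponent up to a constant factor (Theorems 5.1 and 5.2).

For the reference system of Section V, which has weak coupling and sensor noise, the required record lengths are as follows. The two kinds of injection have the same power spectrum.

| Sensors | Jump injections | Gaussian injections |
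|---|---|---|
| $m=n^\epsilon$, $\epsilon\le 1/4$ | $n^{\Theta(1/\epsilon)}$ | at least $\exp(c\,n^{1/2-\epsilon})$ |
| $m=\log^2 n$ | $n^{\Theta(\log n/\log\log n)}$ | at least $\exp(c\sqrt n/\log^{3/2}n)$ |

The dynamics and the two-stage plan, in which spectra give hop information and a graph algorithm finishes the task, come from [1]. That paper allows arbitrary uncorrelated stationary injections, whereas we need Assumption 2.

The closest earlier idea is due to Tyloo, Delabays and Jacquod [10], who infer the hop distance between two measured nodes from their correlations. Non-Gaussianity is an established tool in causal discovery [11], including time series with hidden components [12]. Overcomplete independent component analysis is efficient under conditioning assumptions on the mixing matrix [13], and is hard in low dimension [14]. We make no such assumption and do not estimate the mixing matrix. Our rule for reading edges from distance vectors is used in reconstruction from distance queries [15], where the node set is known and distances are supplied exactly.

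Section II states the model. Section III extracts hop information from higher order spectra, and Section IV converts it into the topology. Section V gives the upper and lower bounds on record length, and Section VI concludes.

## II. PRELIMINARIES

Consider the system

$$S_i\!\left(\tfrac{d}{dt}\right)x_i=\sum_{j\ne i}b_{ij}(x_j-x_i)+p_i,\qquad S_i(s)=s^l+a_{l-1,i}s^{l-1}+\dots+a_{0,i},\tag{1}$$

for $i\in\mathcal V=\{1,\dots,n\}$. The case $l=1$ covers consensus and RC networks, and $l=2$ covers linearized swing equations.

**Graphical Representation:** The *topology* $\mathcal G$ is the undirected graph with an edge between $i$ and $j$ when $b_{ij}\neq0$ or $b_{ji}\ne0$. Its hop distance is $d(i,j)$, and $B(a,e)=\{k:d(a,k)\le e\}$. The $m$ observed nodes, or *sensors*, form the set $\mathcal V_o$. To *recover the topology* is to output a graph that is isomorphic to $\mathcal G$ by a map fixing every sensor.

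Fix a constant $M\ge2$ and an integer $r$ with $l+r\ge1$.

**Assumption 1:** All degrees and all $|a_{j,i}|$ are at most $M$. On every edge, $b_{ij}$ and $b_{ji}$ lie in $[1/M,M]$.

**Assumption 2:** The injections are $p_k=\varphi_k(d/dt)\dot Z_k$, where:

- $Z$ is the sum of a Brownian motion with covariance at most $M^2I$ and an independent, centered, pure jump Lévy process. The jump process has independent coordinates, whose Lévy measures satisfy
$$M^{-j}\le\int|u|^j\,\nu_k(du)\le j!\,M^j\qquad(j\ge2).$$
- Each $\varphi_k$ is a real rational function with $|s^r\varphi_k(s)|\le M$ for $|s|\ge M$. The limit $c_k=\lim_{s\to\infty}s^r\varphi_k(s)$ satisfies $|c_k|\ge1/M$.

The filters and jump laws are unknown and may differ between nodes. The Gaussian parts may be correlated or absent.

Let $H_{ak}(s)$ be the transfer function from $\dot Z_k$ to $x_a$, and let $h_{ak}(t)$ be its causal impulse response.

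**Assumption 3:** For some *memory* $\tau\ge1$ and every sensor $a$,
$$\Big(\sum_kh_{ak}(t)^2\Big)^{1/2}\le\tau e^{-t/\tau}\qquad(t\ge0).$$
The observed states are stationary, with $x_a(t)=\sum_k\int_{-\infty}^t h_{ak}(t-s)\,dZ_k(s)$.

If all $a_{0,i}$ vanish, as in [1], the pole at the origin can be removed by recording $\dot x_a$. This amounts to multiplying each $\varphi_k$ by $s$.

The data are the paths
$$dy_a=x_a\,dt+\sigma_a\,dW_a,\qquad a\in\mathcal V_o,\quad 0\le t\le T.$$
Here $0\le\sigma_a\le M$, and the $W_a$ are standard Brownian motions, independent of each other and of $Z$. We call $T$ the *record length*. The algorithms use $l,r,M,\tau$ and the integers $q,\rho$ defined below. Operation counts take Fourier integrals over blocks of the record as given.

The letters $C$ and $c$ denote positive constants that depend only on $M,l,r$ and, for regular graphs, the degree. Inequalities between vectors are coordinatewise, and $\iota=\sqrt{-1}$.

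*Definition 1:* (Higher Order Spectrum) For $Q\ge2$, $\mathbf a\in\mathcal V_o^Q$ and $\omega\in\mathbb R^Q$, let
$$\Phi_{\mathbf a}(\omega)=\sum_{k\in\mathcal V}\kappa_k\prod_{j=1}^Q|H_{a_jk}(\iota\omega_j)|^2,\qquad \kappa_k=\int u^{2Q}\,\nu_k(du).\tag{2}$$
This is the cumulant spectrum [16] of order $2Q$ at the frequencies $(\omega_1,-\omega_1,\dots,\omega_Q,-\omega_Q)$. Note that $M^{-2Q}\le\kappa_k\le\bar\kappa:=(2Q)!\,M^{2Q}$.

*Definition 2:* (Locating Set) The sensors are *$(q,\rho)$-locating* if, for every node $k$, there is a nonempty set $\mathcal A_k$ of at most $q$ sensors, all within $\rho-1$ hops of $k$, such that
$$\max_{a\in\mathcal A_k}\,[d(a,x)-d(a,k)]\ \ge\ \min\{2,d(k,x)\}\qquad\text{for all }x\in\mathcal V.\tag{3}$$

A sensor $k$ satisfies (3) with $\mathcal A_k=\{k\}$. We may always assume $q\le m$. The sets $\mathcal A_k$ are not known to the algorithms.

## III. TOPOLOGY LEARNING USING HIGHER ORDER SPECTRA

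For $\mathbf a\in\mathcal V_o^Q$ and $e\in\{0,\dots,\rho\}^Q$, put
$$I(\mathbf a,e)=\bigcap_{j=1}^QB(a_j,e_j).$$
This section shows how to decide from the data whether $I(\mathbf a,e)$ is empty.

*Lemma 3.1:* There is a constant $R$ such that
$$\Psi_{\mathbf a}(z)=\Phi_{\mathbf a}(\omega)\prod_j\omega_j^{2(l+r)},\qquad z_j=\omega_j^{-2},$$
extends analytically to $\max_j|z_j|\le R^{-2}$, where it is bounded by $K_0=\bar\kappa(16M^2)^Q$. Let $\psi_{\mathbf a}(e)$ be its Taylor coefficient of $\prod_jz_j^{le_j}$, and let $\gamma=M^{-2Q(\rho+2)}$.

1) If $I(\mathbf a,e)=\emptyset$, then $\psi_{\mathbf a}(e')=0$ for all $e'\le e$.
2) If $I(\mathbf a,e)\ne\emptyset$, then $\psi_{\mathbf a}(e')\ge\gamma$ for some $e'\le e$.

*Proof:* Let $\mathsf B=(b_{ij})$, with zero diagonal, and let $\mathsf S(s)=\operatorname{diag}(S_i(s)+\sum_jb_{ij})$. Choose $R>M$ so that $|\mathsf S_{ii}(s)|\ge|s|^l/2\ge2M^2$ for $|s|\ge R$. In this region,
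$$H(s)=\sum_{j\ge0}(\mathsf S^{-1}\mathsf B)^j\,\mathsf S^{-1}\operatorname{diag}(\varphi_k).$$
Hence $\tilde H=s^{l+r}H$ is analytic in $1/s$, and its absolute row sums are at most $4M$.

The $(a,k)$ entry of the $j$th term is a sum over walks of length $j$ between $a$ and $k$. With $d=d(a,k)$, this gives
$$\tilde H_{ak}(s)=s^{-ld}\big(c_k(\mathsf B^d)_{ak}+O(1/s)\big),\qquad(\mathsf B^d)_{ak}\ge M^{-d}.$$
The entry vanishes identically if $d=\infty$.

The product $P_{ak}=\tilde H_{ak}(s)\tilde H_{ak}(-s)$ is even in $s$, so it is analytic in $z=-s^{-2}$. It satisfies $\sum_k|P_{ak}(z)|\le16M^2$ and
$$P_{ak}(z)=c_k^2\,(\mathsf B^d)_{ak}^2\,z^{ld}+O(z^{ld+1}).\tag{4}$$
By (2), $\Psi_{\mathbf a}(z)=\sum_k\kappa_k\prod_jP_{a_jk}(z_j)$. This proves the bound.

By (4), only nodes of $I(\mathbf a,e')$ contribute to $\psi_{\mathbf a}(e')$, which proves 1). For 2), let $e'$ be a minimal element among the vectors $(d(a_j,k))_j$ with $k\in I(\mathbf a,e)$. Every node of $I(\mathbf a,e')$ has distance vector exactly $e'$. Each such node therefore contributes $\kappa_k$ times a product of leading coefficients in (4), and this contribution is at least $M^{-4Q-2Q\rho}=\gamma$. ∎

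*Remark 1:* All contributions in part 2) are positive. For this reason no exceptional parameter values have to be excluded.

The coefficients $\psi_{\mathbf a}(e)$ describe infinite frequency, but they can be computed from a fixed band. We use Chebyshev extrapolation, as in [17], truncated by total degree.

*Lemma 3.2:* There are an integer $J\le CQ(\rho+\log Q)$, a set $\Omega\subset[10R,18R]$ of $J+1$ frequencies, and an accuracy $\varepsilon=\exp(-CQ(\rho+\log Q))$ with the following property. Given the values of $\Phi_{\mathbf a}$ on $\Omega^Q$ with errors at most $\varepsilon$, a fixed linear map returns every $\psi_{\mathbf a}(e)$ with error less than $\gamma/2$.

*Proof:* Put $z_0=1/(300R^2)$ and $f(u)=\Psi_{\mathbf a}(z_0u)$. By Cauchy's inequality, the Taylor coefficients of $f$ satisfy $|f_\alpha|\le K_0\,300^{-|\alpha|}$. There are at most $2^{j+Q}$ multi-indices of total degree at most $j$. Thus, on $[1,3]^Q$, the function $f$ differs from its Taylor polynomial of total degree $J$ by at most $2^QK_0\,50^{-J}$.

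Take the $J+1$ Gauss–Chebyshev nodes $u$ of $[1,3]$, and let $\Omega$ consist of the frequencies $(z_0u)^{-1/2}$. Given values on the product grid, form their interpolant in the basis $\prod_j\mathsf T_{\alpha_j}(u_j-2)$ of Chebyshev polynomials. Discard the terms with $|\alpha|>J$ and expand the rest in monomials. This linear procedure reproduces every polynomial of total degree at most $J$.

By discrete orthogonality, each Chebyshev coefficient is at most $2^Q$ times the largest absolute grid value. The three-term recurrence shows that the absolute monomial coefficients of $\mathsf T_j(u-2)$ sum to at most $7^j$. Hence each output coefficient is at most $4^Q14^J$ times the largest absolute grid value.

For $J\ge lQ\rho$, the error in $\psi_{\mathbf a}(e)$ is therefore at most
$$z_0^{-lQ\rho}\,4^Q14^J\big(2^QK_0\,50^{-J}+C^Q\varepsilon\big).$$
Since $\log K_0\le CQ\log Q$, choosing first $J$ and then $\varepsilon$ as stated makes this less than $\gamma/2$. ∎

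*Lemma 3.3:* Let $\varepsilon<1/3$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all values $\Phi_{\mathbf a}(\omega)$ with $\mathbf a\in\mathcal V_o^Q$ and $\omega\in\Omega^Q$ can be estimated to within $\varepsilon$. The record length and operation count are at most
$$\delta^{-1}\varepsilon^{-2}\big(CQm|\Omega|\tau\log(1/\varepsilon)\big)^{CQ}.$$

*Proof:* Let $Y_j^L=\int_0^Le^{-\iota\omega_jt}\,dy_{a_j}(t)$. Let $\chi(L)$ be the joint cumulant of $Y_1^L,\overline{Y_1^L},\dots,Y_Q^L,\overline{Y_Q^L}$.

*Bias.* For $0\le u\le v\le\infty$, set
$$\Theta(u,v)=\sum_k\kappa_k\prod_j\Big|\int_u^ve^{-\iota\omega_jt}h_{a_jk}(t)\,dt\Big|^2 .$$
Then $\Theta(0,\infty)=\Phi_{\mathbf a}(\omega)$. Gaussian terms do not affect cumulants of order $2Q\ge4$. The joint cumulant of $2Q$ integrals $\sum_k\int f_k^i\,dZ_k$ is $\sum_k\kappa_k\int\prod_if_k^i$. Separating the noise inside $[0,L]$ from the earlier noise gives
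$$\chi(L)=\int_0^L\Theta(0,v)\,dv+\int_0^\infty\Theta(u,u+L)\,du.$$

Assumption 3 and Hölder's inequality give
$$|\Theta(u,v')-\Theta(u,v)|\le2Q\bar\kappa\tau^{4Q}e^{-v/\tau}\qquad(v'\ge v).$$
Consequently,
$$|\chi(L+1)-\chi(L)-\Phi_{\mathbf a}(\omega)|\le2Q\bar\kappa\tau^{4Q}(1+\tau)e^{-L/\tau}.$$
This is at most $\varepsilon/2$ for $L=C\tau(Q\log(Q\tau)+\log(1/\varepsilon))$.

*Moments.* Let $X=\sum_k\int f_k\,dZ_k$, where $f$ is real, $\sup_s\|f(s)\|_2\le\Lambda$ and $\int\|f(s)\|_2^2\,ds\le\Lambda^2$. Assumption 2 and the Lévy–Khintchine formula give $\log E\exp(\pm X/(2M\Lambda))\le1$. Thus $\|X\|_{L^{4Q}}\le CQ\Lambda$.

Apply this to real and imaginary parts, and add the sensor noise. Each $Y_j^L$ and $Y_j^{L+1}$ then has $L^{4Q}$ norm at most $\Lambda_0=CQ\tau^3L$. The part due to noise before time $-u$ has norm at most $\Lambda_0e^{-u/\tau}$.

*Averaging.* Divide the record into $N$ blocks of length $L+1$. Let $\Pi_i$ be a fixed product of at most $2Q$ of the above variables, computed on block $i$ with time measured from the start of the block. Then $\|\Pi_i\|_{L^2}\le\Lambda_0^{2Q}$.

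For $i'>i$, delete from $\Pi_{i'}$ all noise up to the end of block $i$. The result is independent of $\Pi_i$. By Hölder's inequality, it differs from $\Pi_{i'}$ in $L^2$ by at most $2Q(2\Lambda_0)^{2Q}e^{-(i'-i-1)}$. The block average therefore has variance at most $(C\Lambda_0)^{4Q}/N$.

Insert these averages into the formula expressing cumulants in terms of moments. Moment errors at most $\varepsilon'\le1$ produce a cumulant error at most $(CQ\Lambda_0)^{CQ}\varepsilon'$. At most $2(4m|\Omega|)^Q$ moments are needed. Chebyshev's inequality and a union bound finish the proof. ∎

---

**Algorithm 1** Intersection Test using Higher Order Spectra

**Input:** Sensor records, $Q$, $\rho$, $\delta$
**Output:** A decision on whether each $I(\mathbf a,e)$ is empty

1. Estimate $\Phi_{\mathbf a}$ on $\Omega^Q$ for all $\mathbf a\in\mathcal V_o^Q$, as in Lemma 3.3.
2. Compute estimates $\hat\psi_{\mathbf a}(e)$, as in Lemma 3.2.
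3. Declare $I(\mathbf a,e)$ nonempty if and only if $\hat\psi_{\mathbf a}(e')>\gamma/2$ for some $e'\le e$.

---

*Theorem 3.1:* Suppose that Assumptions 1–3 hold, $2\le Q\le m+1$ and $\rho\ge1$. With probability at least $1-\delta$, every decision of Algorithm 1 is correct. The record length and operation count are at most $\delta^{-1}\exp(CQ(\rho+\log(m\tau)))$.

*Proof:* Apply Lemma 3.3 with the set $\Omega$ and accuracy $\varepsilon$ of Lemma 3.2. All coefficient errors are then below $\gamma/2$, so Lemma 3.1 gives correctness. Steps 2 and 3 take at most $m^Q(J+1)^{CQ}C^{J+Q}$ operations. The stated bound follows because $\log Q\le\rho+\log m$. ∎

## IV. EXACT TOPOLOGY RECOVERY

Two tasks remain. The intersection pattern must be converted into a graph, and Definition 2 must be verified for the networks of interest.

### A. Location of Unobserved Nodes and Discovery of Edges

The *address* of a node $k$ is the vector
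$$D_k=\big(\min\{d(a,k),\rho+1\}\big)_{a\in\mathcal V_o}.$$

---

**Algorithm 2** Node and Edge Discovery

**Input:** The output of Algorithm 1 with $Q=q+1$
**Output:** A graph with labeled sensors

1. List the nonempty intersections $I$ of $q$ balls centered at sensors, with radii at most $\rho$. Repeated balls are allowed.
2. For each such $I$ and each sensor $a$, let $D_I(a)$ be the least $e\le\rho$ with $I\cap B(a,e)\ne\emptyset$. If there is none, put $D_I(a)=\rho+1$.
3. Create one node for each distinct maximal vector among the $D_I$. Label it as sensor $a$ if its $a$th coordinate is zero.
4. Join two distinct nodes if their vectors differ by at most one in every coordinate.

---

*Theorem 4.1:* Suppose that Assumptions 1–3 hold and that the sensors are $(q,\rho)$-locating. Then Algorithms 1 and 2 recover the topology with probability at least $1-\delta$. The record length and operation count are at most
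$$\delta^{-1}\exp\big(Cq(\rho+\log(m\tau))\big).\tag{5}$$

*Proof:* Suppose that all decisions of Algorithm 1 are correct. Then $D_I$ is the coordinatewise minimum of the addresses $D_k$ with $k\in I$.

By (3), $\bigcap_{a\in\mathcal A_k}B(a,d(a,k))=\{k\}$. Hence every address occurs among the vectors $D_I$. Since the sensors of $\mathcal A_k$ are within $\rho-1$ hops of $k$, (3) also gives
$$\max_a\,[D_x(a)-D_k(a)]\ge\min\{2,d(k,x)\}.\tag{6}$$
Thus distinct nodes have incomparable addresses. Every $D_I$ lies below some address, so the maximal vectors are exactly the addresses.

Addresses of adjacent nodes differ by at most one in each coordinate. By (6), addresses of distinct nonadjacent nodes differ by at least two in some coordinate. Step 4 therefore returns exactly the true edges.

Algorithm 2 takes $(m(\rho+1))^{O(q)}$ operations, so (5) follows from Theorem 3.1. ∎

### B. Radial Networks and Lattices

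*Theorem 4.2:* The following assertions hold.

1) Suppose that $\mathcal G$ has no cycle of length at most $4\rho$. Suppose also that each latent node lies on a path between two sensors, within $\rho-1$ steps of both ends. Then the sensors are $(2,\rho)$-locating.
2) In a tree whose leaves are all observed, the sensors are $(2,n)$-locating. If every latent node has degree at least three, they are $(2,\lfloor\log_2n\rfloor+2)$-locating.
3) In a rectangular lattice divided into square cells of side $w$, the cell corners are $(4,2w+1)$-locating.

*Proof:* 1) Let $\mathcal A_k=\{a_1,a_2\}$ consist of the ends of the path through $k$. If $d(a_i,x)\ge d(a_i,k)+2$ for some $i$, then (3) holds. Otherwise $x$ is within $\rho$ hops of both ends. The given path and two shortest paths from $x$ to its ends then have at most $4\rho$ edges in total, so their union is a tree. In this tree, $k$ lies on the path from $x$ to some $a_i$. That path is a shortest path in $\mathcal G$, so $d(a_i,x)=d(a_i,k)+d(k,x)$.

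2) Every latent node lies on a path between two leaves, so 1) applies. Now suppose that latent degrees are at least three. A branch at $k$ with no sensor in its first $t$ levels has at least $2^t$ nodes at the next level. Hence every branch has a sensor within $\lfloor\log_2n\rfloor+1$ hops.

3) Let $\mathcal A_k$ be the corners of a cell containing $k$. For any $x$, there is a corner $a$ such that $k$ lies between $a$ and $x$ in both coordinates. Then $d(a,x)=d(a,k)+d(k,x)$. ∎

*Remark 2:* Under Assumptions 1–3, the spacing conditions of [1] are thus replaced by the single requirement that the leaves be observed. Spectra of order six suffice. If no latent node has degree two, the cost is polynomial in $n$, $\tau$ and $1/\delta$.

### C. Random Regular Networks

With fewer than $\sqrt n$ sensors, the ball that reaches from a typical node to its nearest sensor can contain many cycles. Theorem 4.2 no longer applies. We show that a few such balls still determine the node.

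*Theorem 4.3:* Fix $\Delta\ge3$. There is a constant $C_0$ with the following property. Let $\mathcal G$ be a uniformly random $\Delta$-regular graph on $\{1,\dots,n\}$, and let $\mathcal V_o=\{1,\dots,m\}$ with $C_0\log n\le m\le n$. With probability $1-o(1)$, the sensors are $(q,\rho)$-locating with
$$q\le\frac{C\log n}{\log(m/\log n)},\qquad \rho\le1+\log_2n.$$

*Proof:* By symmetry, we may take the sensors to be a uniformly random $m$-set, independent of $\mathcal G$. Put
$$\lambda=\Delta-1,\qquad \theta=\sqrt{\frac{\log n}{m}},\qquad t_0=\Big\lfloor\tfrac1{12}\log_\lambda n\Big\rfloor,\qquad t_1=\lfloor\log_\lambda(\theta n)\rfloor,\qquad t=t_1-t_0.$$
We have $\theta\ge n^{-1/2}$, so $t>0$ for large $n$. Taking $C_0$ large makes $\theta$ as small as needed.

We use two standard facts. A uniform pairing of $\Delta n$ half-edges gives a simple graph with probability bounded away from zero, and is then uniform among simple $\Delta$-regular graphs [19]. With probability $1-o(1)$, every ball of radius $\lfloor\frac15\log_\lambda n\rfloor$ in $\mathcal G$ induces at most one cycle [18, Lemma 2.1].

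*Step 1: Two directions at each node.* Let $\mathcal B$ be this ball around $k$. If $k$ is not on a cycle of $\mathcal B$, at least two edges at $k$ are bridges leading to trees. If $k$ is on the cycle, take an edge off the cycle at $k$, and another at a neighbor of $k$ on the cycle. In both cases we obtain two trees, attached by bridges, in different components of $\mathcal B-k$.

Let $F_1,F_2$ be their nodes at distance $t_0$ from $k$. Then $\lambda^{t_0-2}\le|F_i|\le\lambda^{t_0}$. Let $\mathcal C_i$ be the set of endpoints of nonbacktracking walks of length $t$ that start in $F_i$ and first move away from $k$. Thus
$$\mathcal C_i\subseteq B(k,t_1),\qquad|\mathcal C_i|\le\lambda^t|F_i|.$$

For $x\ne k$, put $\xi=\min\{2,d(k,x)\}-1$. We claim that
$$F_i\cap B(x,t_0+\xi)=\emptyset\quad\text{for some }i=i(x).\tag{7}$$
Choose $i$ so that $x$ is not in the component of $\mathcal B-k$ containing $F_i$. A path of length at most $t_0+\xi$ from $F_i$ to $x$ would stay in $\mathcal B$, and so would pass through $k$. Its length would then be at least $t_0+d(k,x)>t_0+\xi$. This proves (7).

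*Step 2: Few collisions.* We use an exploration of the kind in [18]. Fix $k$, $x$ and $\xi\in\{0,1\}$ in the pairing model. First pair all half-edges at nodes of $B(k,t_0-1)\cup B(x,t_0+\xi-1)$. The nodes discovered so far form
$$U=B(k,t_0)\cup B(x,t_0+\xi).$$
In round $j=1,\dots,t$, pair one at a time the remaining half-edges at nodes discovered before that round. Call a step a *collision* if it reaches a node that is already discovered.

Round $j$ has at most $C\lambda^{t_0+j}$ steps. Each is a collision with conditional probability at most $C\lambda^{t_0+j}/n$. By the binomial tail bound, the number $X_j$ of collisions satisfies
$$X_j\le C\big(\lambda^{2(t_0+j)}/n+\log n\big)\tag{8}$$
with probability at least $1-n^{-4}$. Hence, with probability $1-o(1)$, (8) holds for all $k,x,\xi,j$. This remains true after conditioning on simplicity.

*Step 3: Most of $\mathcal C_{i(x)}$ is far from $x$.* Take $\xi$ as in Step 1 and $i=i(x)$. Call the nodes of $F_i$ *good in round zero*. By (7), each has $\lambda$ unpaired half-edges. Call a node *good in round $j$* if it is discovered from a good node of round $j-1$ and receives no other edge during round $j$.

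Let $N_j$ count the good nodes of round $j$. Each collision costs at most two good nodes, so $N_j\ge\lambda N_{j-1}-2X_j$. By (8),
$$N_t\ge(1-\eta)\lambda^t|F_i|,\qquad \eta=C\big(\lambda^{t_1}/n+\lambda^{-t_0}\log n\big)\le C\theta^{1/7}.$$

A good node of round $j$ is more than $t_0+\xi+j$ hops from $x$. For $j=0$ this is (7). If it failed for some $j\ge1$, the node would have a neighbor within $t_0+\xi+j-1$ hops of $x$, and hence within $j-1$ hops of $U$. Its only neighbor that close to $U$ is its good parent. This contradicts the statement for $j-1$.

The good nodes of round $t$ belong to $\mathcal C_i$. Therefore
$$|\mathcal C_i|\ge c\theta n,\qquad|\mathcal C_i\cap B(x,t_1+\xi)|\le C\eta\theta n.$$

*Step 4: Choice of sensors.* Apply hypergeometric tail bounds, noting that $\log n=\theta^2m$. With probability $1-o(1)$, the following holds for all $k$ and $x$. The set $\mathcal C_{i(x)}$ contains at least $c\theta m$ sensors, and at most $C(\eta+\theta)\theta m$ of them lie in $B(x,t_1+\xi)$. The latter form a fraction at most $\theta^{1/8}$ of the sensors in $\mathcal C_{i(x)}$.

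Fix $k$, and let $q_0$ be the least integer with $n\theta^{q_0/8}<1$. For each index $i$ that occurs as $i(x)$, draw $q_0$ sensors independently and uniformly from those in $\mathcal C_i$. With positive probability, every $x\ne k$ has a drawn sensor $a$ with
$$d(a,x)\ge t_1+\xi+1\ge d(a,k)+\min\{2,d(k,x)\}.$$
Such a draw provides $\mathcal A_k$. Taking $q=2q_0$ and $\rho=t_1+1$ proves the theorem. ∎

## V. RESULTS ON RECORD LENGTH

Throughout this section, $\Delta\ge3$ is fixed, $\mathcal G$ is a uniformly random $\Delta$-regular graph, and $\mathcal V_o=\{1,\dots,m\}$.

*Theorem 5.1:* Let $m\ge C_0\log n$. With probability $1-o(1)$ over $\mathcal G$, the following holds for every system with topology $\mathcal G$ that satisfies Assumptions 1–3 with $\tau\le n^M$. Algorithms 1 and 2 recover $\mathcal G$ with probability at least $1-1/n$, with record length and operation count at most
$$\exp\left(\frac{C\log^2n}{\log(m/\log n)}\right).$$
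This is $n^{O(1/\epsilon)}$ for $m\ge n^\epsilon$, and $n^{O(\log n)}$ in all cases.

*Proof:* Substitute the values from Theorem 4.3 and $\delta=1/n$ into (5). ∎

For the lower bounds, let $A$ be the adjacency matrix of $\mathcal G$. The *reference system* is
$$\left(\tfrac d{dt}+1\right)^lx=\beta Ax+\dot Z,\qquad\beta=2^{-l}\Delta^{-9},\qquad\sigma_a=1.\tag{9}$$
It has the form (1), with $S_i(s)=(s+1)^l-\beta\Delta$. The learner knows everything except $A$.

*Theorem 5.2:* For the reference system, there is a constant $c>0$ such that every estimator recovers the topology with probability $o(1)$ in each of the following cases.

1) The $Z_k$ are independent compound Poisson processes of rate one with equiprobable jumps $\pm1$, and
$$m\le n^{1/4},\qquad T\le\exp\left(\frac{c\log^2n}{\log(m\log n)}\right).$$
2) The $Z_k$ are independent standard Brownian motions, and
$$m\le\frac{\sqrt n}{\log n},\qquad T\le\exp\left(\frac{c\sqrt{n\log n}}{m}\right).$$

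Case 2) remains true if prescribed probing signals of amplitude at most one are injected at the sensors.

*Proof:* We group graphs by finitely many integer statistics, in the spirit of the moment matching argument of [20].

*Counting.* There are at least $n^{\Delta n/2}e^{-Cn}$ labeled $\Delta$-regular graphs [19]. Any output of an estimator is correct for at most $n!$ of them. Suppose that the graphs are divided into at most $\exp(\frac14n\log n)$ classes. Suppose also that the data laws within each class are at total variation distance at most $\zeta$ from one common law. Replacing each data law by that common law bounds the success probability by
$$\zeta+\exp\big(\tfrac14n\log n\big)\,n!\,n^{-\Delta n/2}e^{Cn}=\zeta+o(1).\tag{10}$$
It suffices to construct such classes with $\zeta=o(1)$.

*Truncation.* The impulse response of (9) is
$$h(t)=\sum_{j\ge0}\beta^jA^j\,\frac{t^{lj+l-1}e^{-t}}{(lj+l-1)!}.$$
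Since $t^N/N!\le2^Ne^{t/2}$, its $j$th term has operator norm at most
$$2^l\Delta^{-8j}e^{-t/2}.\tag{11}$$

Keep only the terms with $j\le K$. The truncated response from node $k$ to the sensors is a fixed linear function of the integer vector
$$v_k=\big((A^j)_{ak}\big)_{a\in\mathcal V_o,\ 0\le j\le K},$$
whose entries are at most $\Delta^K$.

Drive the full and truncated responses by the same $Z$. By (11), the two sensor signals differ in $L^2[0,T]$ by at most $C\sqrt{mT}\Delta^{-8K}$ in expectation. Adding a drift $u$ to Brownian motion changes its law by at most $\|u\|_{L^2}$ in total variation. Conditioning on $Z$, we see that truncation changes the data law by at most
$$C\sqrt{mT}\,\Delta^{-8K}.\tag{12}$$

*Case 2).* The truncated Gaussian law is determined by $\sum_kv_kv_k^{\top}$. Since $A$ is symmetric, it is therefore determined by the integers $(A^j)_{ab}$ with $a,b\in\mathcal V_o$ and $j\le2K$. These take at most $\exp(Cm^2K^2)$ joint values.

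Choose $K=\lfloor c_1\sqrt{n\log n}/m\rfloor$ with $c_1$ small enough for (10). The bound on $m$ gives $K/\log n\to\infty$. Thus (12) is $o(1)$ for $T\le e^K$.

The truncated response to a probing signal is determined by the same integers, and its truncation error also obeys (12). This proves case 2).

*Case 1): The classes.* Put
$$K=\lceil\log^2n\rceil,\qquad N_0=m(K+1),\qquad g=\left\lfloor\frac{3\log n}{4\log(N_0+1)}\right\rfloor.$$
For large $n$, we have $2\le g\le\log n$ and $g\ge c\log n/\log(m\log n)$.

Call a node *near* if it is within $\frac14\log_\Delta n$ hops of a sensor, and *far* otherwise. Classify the graphs by two sets of statistics:

- the multiset of vectors $v_k$ over the near nodes;
- the sums $\sum_{k\text{ far}}v_k^\alpha$ for all monomials of degree $1\le|\alpha|\le g$.

There are at most $2mn^{1/4}$ near nodes. There are at most $(N_0+1)^g\le n^{3/4}$ sums, each at most $n\Delta^{Kg}$. The logarithm of the number of classes is therefore at most $n^{3/4}(\log n)^C$, as required for (10).

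*Case 1): Comparison within a class.* Take two graphs $\mathcal G_0,\mathcal G_1$ in one class and consider their truncated systems. The contributions of the near nodes have the same law and are independent of everything else. It suffices to compare the contributions of the far nodes, together with the sensor noise.

A unit jump at a far node $k$ at time $s$ adds a pulse $w_{k,s}\in L^2([0,T];\mathbb R^m)$ to the sensor signal. The pulse is linear in $v_k$. Only terms with $j>\frac14\log_\Delta n$ contribute to it, so (11) gives, for large $n$,
$$\|w_{k,s}\|\le n^{-1}\min\{1,e^{s/2}\}.\tag{13}$$

Fix an event in the space of records. Let $\Gamma(u)$ be its probability when the sensor signal is the deterministic function $u$. By the Cameron–Martin formula, the $j$th derivative of $\Gamma$ in direction $w$ is the expectation of the event's indicator times the $j$th Wick power of $\int w\cdot dW$. It is therefore a homogeneous polynomial of degree $j$ in $w$, of modulus at most $\sqrt{j!}\,\|w\|^j$. Consequently, $\Gamma(u+w)-\Gamma(u)$ differs by at most $\|w\|^{g+1}$ from a polynomial in $w$ of degree at most $g$ with no constant term.

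Let $\mu_0,\mu_1$ be the intensity measures of the signed far pulses in the two graphs. Let $X_\vartheta$ be the sum of the points of a Poisson process with intensity $(1-\vartheta)\mu_0+\vartheta\mu_1$. First restrict the jump times to a bounded interval, so that the intensities are finite. The Poisson perturbation formula for bounded functionals [21, Chapter 19] gives
$$\frac{d}{d\vartheta}E\,\Gamma(X_\vartheta)=\int E\big[\Gamma(X_\vartheta+w)-\Gamma(X_\vartheta)\big]\,(\mu_1-\mu_0)(dw).$$

For each jump time and sign, the polynomial terms cancel, because the two graphs have the same sums $\sum_{k\text{ far}}v_k^\alpha$. By (13), the remainders total at most $2(T+2)n^{-g}$. Integrate over $\vartheta$ and let the interval of jump times increase to $(-\infty,T]$. The limit is justified because $\Gamma$ is Lipschitz and (13) is integrable in $s$.

Adding the truncation error (12), we may take
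$$\zeta=2(T+2)n^{-g}+C\sqrt{mT}\,\Delta^{-8K}.$$
This is $o(1)$ for $T\le n^{g/2}$, which proves case 1). ∎

*Remark 3:* By (11), the system in case 1) satisfies Assumptions 1–3 with $r=0$ and with $M,\tau$ depending only on $\Delta$ and $l$. For $\log^2n\le m\le n^{1/4}$, both $\log(m/\log n)$ and $\log(m\log n)$ are comparable to $\log m$. Theorems 5.1 and 5.2 therefore show that its optimal record length is
$$n^{\Theta(\log n/\log m)}.$$
In particular, a polynomial record length is attainable for this system exactly when the number of sensors is at least a positive power of $n$.

## VI. CONCLUSION

Under Assumptions 1–3, higher order spectra reveal which hop neighborhoods of the sensors intersect. For a locating set of sensors, this determines every latent node and every edge. The method covers all trees with observed leaves. On random regular graphs it needs only $n^\epsilon$ sensors for polynomial cost, and the reference system shows that this trade-off is optimal. For that system, Gaussian injections require a stretched exponential record whenever $\epsilon<1/2$.

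The constants in the exponents have not been optimized, and no numerical performance is claimed. The upper bounds use a common node order and a common noise roll-off order. The lower bounds use weak coupling and sensor noise. Whether these restrictions can be removed remains open.
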